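# Least Squares Learning in Mis-Specified Linear Markets Need Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study firms which regress their sales on their own price, ignore their rivals and never discard an observation. We first show that, with any number of firms selling substitutes in an irreducible linear market, every dispersed self-sustaining equilibrium with a long enough history is unstable under the exact learning process. We then show that prices may fail to converge to anything, from an open set of initial histories and without noise. This is proved for two classes of linear markets with small cross effects of comparable size: four firms selling substitutes, some of whose cross effects run one way only, and duopolies whose two cross effects have opposite signs. On these paths prices approach a self-sustaining equilibrium in almost all periods, yet leave it by a fixed amount infinitely often.

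## Introduction

A firm which estimates its demand curve works with data that it has helped to produce. If its model leaves out its competitors, their learning enters its data unnoticed, and its own learning enters theirs. One might expect a long memory to bring this exchange to rest, since each new observation counts for less than the last. We show that it need not do so.

Kirman (1975, 1983) examined the question in a symmetric duopoly. He found a continuum of self-sustaining equilibria, and conjectured that least squares learning converges from any initial conditions. Brousseau and Kirman (1991) argued for the opposite view, which they expected to hold for any number of firms. The proof of their Theorem 3 classifies the states in which prices stay constant. Their Theorem 4 shows that these states are unstable in a continuous time approximation.

This leaves two things to be done. The first is to prove instability for the process which the firms actually follow. The second is to pass from instability to non-convergence. With a continuum of equilibria this is a real step, for a path which leaves one equilibrium may converge to another. The cycle which Brousseau and Kirman report comes from a simulation with truncated memory.

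Later work has mostly found reasons for prices to converge. Cooper, Homem-de-Mello and Kleywegt (2015) construct histories which freeze prices at a range of levels. Baek, Farias and Wu (2026) study a limiting differential equation for symmetric markets, and prove that its prices converge in the duopoly when initial prices are uncorrelated. Wu and Zeevi (2026) obtain convergence under sufficiently strong persistent experimentation, and convergence of average prices under conditions on the growth of price dispersion. We know of no earlier example of a bounded, non-convergent path of the deterministic process with full memory.

Theorem 1 proves instability of the dispersed equilibria for the exact process, in any irreducible market of substitutes. Theorem 2, the main result, proves non-convergence from an open set of histories in certain four-firm markets of substitutes, and in an open set of duopolies with cross effects of opposite signs. Kirman's conjecture therefore does not extend to general linear markets. These markets are asymmetric, and Theorem 2 makes no claim about the symmetric duopoly.

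Cycles are known for a single mis-specified Bayesian agent (Nyarko (1991), Fudenberg, Romanyuk and Strack (2017)). Recurrent escapes from equilibrium are known when noise is combined with the discounting of old data (Cho, Williams and Sargent (2002), Janjgava and Slobodyan (2011)). Here there is neither noise nor discounting, and the mechanism is that of a predator and its prey.

## The model

There are $n\ge2$ firms with no costs, and true demand is

$$d_i(p)=\alpha_i-\beta_ip_i+\sum_{j\ne i}\gamma_{ij}p_j,\qquad \alpha_i,\beta_i>0. \tag{1}$$

An *initial history* is a list of price vectors $p(1),\dots,p(t_0)$. At each date $t\ge t_0$, firm $i$ fits the line $\hat a_i-\hat b_ip_i$ to all its past prices and sales by ordinary least squares. It then charges the price which maximises fitted revenue. Let $\bar p$ be the mean of $p(1),\dots,p(t)$, and let $S=\sum_{s\le t}(p(s)-\bar p)(p(s)-\bar p)^{\mathsf T}$. Then

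$$\hat b_i=\beta_i-\sum_{j\neq i}\gamma_{ij}\frac{S_{ij}}{S_{ii}},\qquad \hat a_i=d_i(\bar p)+\hat b_i\bar p_i,\qquad p_i(t+1)=q_i:=\frac{\hat a_i}{2\hat b_i}. \tag{2}$$

The process is defined as long as all $S_{ii}$ and $\hat b_i$ are positive.

A prime denotes the value at date $t+1$, and $\Delta f=f'-f$. Put $g=q-\bar p$ and $G=tg$. We have

$$\Delta\bar p=\frac{g}{t+1},\qquad \Delta S=\frac{t}{t+1}\,gg^{\mathsf T},\qquad \hat b_i\,(2q_i-\bar p_i)=d_i(\bar p). \tag{3}$$

## Self-sustaining equilibria

Call a history with mean $p^*>0$ and positive slopes $\hat b_i$ *self-sustaining* if $g=0$. By (3) the firms then charge $p^*$ for ever, and their estimates stay at

$$a_i^*=2d_i(p^*),\qquad b_i^*=d_i(p^*)/p_i^*. \tag{4}$$

Following Brousseau and Kirman, we call the equilibrium *dispersed* if $S$ is positive definite. Adding further periods at $p^*$ changes neither $\bar p$ nor $S$. Every such equilibrium is therefore supported by arbitrarily long histories.

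## Least squares learning: Instability

Let $E$ be the matrix with diagonal entries $\hat b_i-\beta_i$ and off-diagonal entries $\gamma_{ij}$. The vector of forecast errors in period $t+1$ is $e=Eg$. Define also

$$H_i=\sum_{s\le t}(2q_i-p_i(s))(q_i-p_i(s))=(2q_i-\bar p_i)G_i+S_{ii}.$$

**Lemma 1.** *We have $\Delta\hat b_i=-t\,g_ie_i/((t+1)S_{ii}')$. If $\hat b_i'>0$, then*

$$\Delta G_i=(t+1)\Delta q_i=\frac{e_iH_i}{2\hat b_i'S_{ii}'},\qquad \Delta H_i=(2q_i+2q_i'-3\bar p_i')\,\Delta G_i. \tag{5}$$

All the lemmas are proved in the Appendix. According to (5), $H_i$ behaves like a population whose growth rate is proportional to the forecast error. When $H_i=0$ the price does not respond to errors at all. Lock-in of this kind is familiar from Lai and Robbins (1982) and den Boer and Zwart (2014).

**Theorem 1.** *Suppose that the matrix $(\gamma_{ij})$ is non-negative and irreducible. Take a dispersed self-sustaining history of length $t_0>\max_i\beta_i/b_i^*$. There is $\zeta>0$ such that, for every sufficiently small $\tau>0$, subtracting $\tau p^*$ from each initial price vector leads to $|p(t)-p^*|>\zeta$ at some date $t>t_0$.*

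The proof uses the fact that the deviations $g_i$, once all positive, remain so. Baek, Farias and Wu (2026) use the same property of their differential equation.

### Proof of Theorem 1

Let $E^*$ and $S^*$ be the equilibrium values. By the Perron–Frobenius theorem, $E^*$ has a real eigenvalue $\lambda$ with positive left and right eigenvectors $\pi$ and $\phi$. Put $D=\operatorname{diag}(\pi_i/\phi_i)$ and
$$\Omega=D(E^*-\lambda I)+(E^*-\lambda I)^{\mathsf T}D.$$
This matrix is symmetric and non-zero, has non-negative off-diagonal entries, and satisfies $\Omega\phi=0$. Hence it is negative semidefinite and $\operatorname{tr}(\Omega S^*)<0$. By (2) the diagonal of $E^*S^*$ vanishes, so $\operatorname{tr}(\Omega S^*)=-2\lambda\operatorname{tr}(DS^*)$. Thus $\lambda>0$.

The perturbation leaves $S^*$ unchanged and gives $g_i(t_0)=\tau\alpha_i/2b_i^*>0$. Let $\zeta$ be small and $\tau|p^*|\le\zeta$. While prices stay within $\zeta$ of $p^*$, (3) gives $g=O(\zeta)$ and $E=E^*+O(\zeta)$, and Lemma 1 shows that the next slopes are positive. Suppose that prices stay there for ever. We derive incompatible bounds on $X(t)=\sum_{t_0\le s<t}|g(s)|$. Constants $C$ do not depend on $\zeta$ or $\tau$.

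By (5), $G'=(I+\operatorname{diag}(k)E/t)\,G$, where $k_i=H_i/(2\hat b_i'S_{ii}')$. If $G\ge0$, then
$$k_i\ge \frac1{3b_i^*},\qquad \frac{k_i}t\le\frac1{2b_i^*t_0}+O(\zeta).$$
The matrix multiplying $G$ is then non-negative, by the condition on $t_0$. Also $E\phi\ge\lambda\phi/2$. By induction $G(t)\ge c_\tau t^\theta\phi$, where $c_\tau>0$ and where $\theta>0$ does not depend on $\zeta$ or $\tau$. So $X(t)$ grows at least like $t^\theta$.

Next, (5) gives $S_{ii}'\,\Delta\log H_i=(p_i^*/2b_i^*+O(\zeta))\,e_i$, whence

$$\sum_i\frac{2\pi_ib_i^*}{p_i^*}\,S_{ii}'\,\Delta\log H_i=\lambda\,\pi\cdot g+O(\zeta)|g|\ge |g|/C .$$

Summation by parts gives

$$\sum_{s=t_0}^{t-1}S_{ii}'\,\Delta\log H_i=S_{ii}^*\log\frac{H_i(t)}{H_i(t_0)}+\sum_{s=t_0}^{t-1}\Delta S_{ii}(s)\log\frac{H_i(t)}{H_i(s)}.$$

Here $H_i(t)\le Ct$, $H_i(t_0)\ge S^*_{ii}$, $H_i(s)\ge sg_i(s)/C$ and $\Delta S_{ii}\le g_i^2$. Since $g_i^2\log(C^2/g_i)=O(\sqrt\zeta)\,g_i$, we obtain

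$$X(t)\le C\log t+C\sqrt\zeta\,X(t)+C\zeta\sum_{s=t_0}^{t-1}|g(s)|\log(t/s).$$

The last sum is at most $\sum_{s=t_0}^{t-1}(X(s)+1)/s$. For small $\zeta$, Gronwall's inequality yields $X(t)\le Ct^{C\zeta}\log t$. This contradicts the lower bound once $C\zeta<\theta$. ∎

## Behaviour of the system in the long run

Theorem 1 shows that prices leave an equilibrium. We now show that they can keep leaving.

If (1) has a positive Nash equilibrium, units can be chosen so that every Nash price and quantity equals one. Then

$$d_i(p)=2-p_i+\sum_{j\ne i}\gamma_{ij}(p_j-1), \tag{6}$$

and the $\gamma_{ij}$ are the cross elasticities at that point. We consider two types of market.

**(I)** There are four firms. The elasticities $\gamma_{12},\gamma_{21},\gamma_{13},\gamma_{34}$ are positive and the others are zero.

**(II)** There are two firms, and $\gamma_{12}<0<\gamma_{21}$.

**Theorem 2.** *For every $K\ge1$ there are $\gamma_0,\kappa>0$ with the following property. Let $0<\gamma\le\gamma_0$, and take a market (6) of type I or II whose non-zero cross elasticities have absolute values in $[\gamma/K,\gamma]$. For every sufficiently large $t_0$ there is a non-empty open set of initial histories in $\mathbb R^{nt_0}$, from each of which:*

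*(i) the process is defined for ever, and all prices, sales and estimated slopes $\hat b_i$ lie in $[\frac12,\frac32]$;*

*(ii) $\limsup_t p_i(t)-\liminf_t p_i(t)\ge\kappa\gamma$ for $i=1,2$;*

*(iii) there is $p^*$ such that $t^{-1}\sum_{s\le t}|p(s)-p^*|^2\to0$, and outside a set of dates of density zero the prices tend to $p^*$ and the estimates to the self-sustaining values (4).*

By (i), the result owes nothing to price bounds, negative sales or upward sloping estimates.

The mechanism is as follows. Firm 1, the prey, sits below its true best response. When it raises its price it sells more than it expected, and so raises the price again. This eventually sets off a movement by firm 2, the predator, which damages firm 1's sales. Firm 1 blames its own price and retreats, and firm 2 follows it back. After a long wait a small positive forecast error starts firm 1 off again. In type II this error arises within the duopoly. In type I it comes from firm 3, whose price creeps upwards for ever. We have to show both that the bursts always recur and that they are too rare to move the average prices far.

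### Notation

Let $\Gamma_{ij}$ be the sign of $\gamma_{ij}$, with $\Gamma_{ii}=0$. In both types the equations $|\gamma_{ij}|=2\varepsilon_i^2/\varepsilon_j$, one for each non-zero elasticity, have a unique positive solution. Taking logarithms shows that
$$\varepsilon\le\varepsilon_i\le R\varepsilon,\qquad\text{where }\ \varepsilon=\gamma/(2K^4),\quad R=K^7 .$$
Write $p_i=1+\varepsilon_ix_i$, so that $d_i=1-\varepsilon_ix_i+2\varepsilon_i^2(\Gamma x)_i$.

From now on $m$, $y$ and $S$ are the mean, the next value and the matrix of centred sums of squares of $x$. We put $g=y-m$ and $G_i=tg_i$, and we divide $e_i$ by $2\varepsilon_i^2$ and $H_i$ by $\varepsilon_i$. With $r_i=(\Gamma S)_{ii}/S_{ii}$, equation (2) and Lemma 1 become

$$\hat b_i=1-2\varepsilon_ir_i,\qquad y_i=\frac{r_i+\varepsilon_i((\Gamma m)_i-r_im_i)}{\hat b_i}, \tag{7}$$

$$e_i=(\Gamma g)_i-r_ig_i,\qquad H_i=(1+\varepsilon_i(2y_i-m_i))G_i+\varepsilon_iS_{ii},\qquad \Delta r_i=\frac{t\,g_ie_i}{(t+1)S_{ii}'}, \tag{8}$$

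$$\Delta G_i=(t+1)\Delta y_i=\frac{e_iH_i}{\hat b_i'S_{ii}'},\qquad \Delta H_i=(1+\varepsilon_i(2y_i+2y_i'-3m_i'))\,\Delta G_i. \tag{9}$$

Let $\sigma=-1$ in type I and $\sigma=1$ in type II. We use the following names.

| | deviation | $t\,\times$ deviation | population | slope bias | dispersion |
|---|---|---|---|---|---|
| firm 1 | $u=g_1$ | $G=tu$ | $A=H_1$ | $\rho_1=-r_1$ | $U=S_{11}$ |
| firm 2 | $v=\sigma g_2$ | $M=tv$ | $B=\sigma H_2$ | $\rho_2=\sigma r_2$ | $W=S_{22}$ |
| firm 3 | $h=g_3$ | $Z=th$ | | | |

Put $J(t)=\sum_{t_0\le s\le t}h(s)$. In type II set $h=Z=J=0$. In both types

$$e_1=h-v+\rho_1u,\qquad e_2=u-\rho_2v. \tag{10}$$

Fix $a=1/(10R)$ and $c=a^2/1000$. The other constants are chosen in this order:

1. a small $\eta>0$, depending on $K$, and $\delta=\eta^2$;
2. $\gamma_0$, so that $R\varepsilon\le\delta$;
3. a small $\xi\in(0,\delta)$ and a large $t_0$, both depending on $K$ and $\gamma$.

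The constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $K$. We write $o(1)$ for a quantity which tends to zero with $\eta$, uniformly in the date and in the later choices. The relation $f\approx k$ means $f=(1+o(1))k$.

### The initial histories

Call a date a *starting date* if

$$\eta/2\le v\le\eta,\qquad 0<A\le\sqrt\eta\,B. \tag{11}$$

When $t_0>n$, any mean and any positive definite $S$ are produced by some history. Choose

$$m_1=-a,\quad m_2=\sigma c,\quad S_{12}=\frac\sigma\delta,\quad U=\frac1{\delta(a-\eta^{3/2}/4)},\quad W=\frac1{\delta(c+3\eta/4)}.$$

In type I take $S_{33}=S_{44}=2$, and zero covariances between the pairs $\{1,2\}$ and $\{3,4\}$. Put $Y=\sum_{s\le t_0}x_4(s)$ and $Q=\sum_{s\le t_0}x_3(s)x_4(s)$, and choose $m_3$, $m_4$ and $S_{34}$ so that

$$-2\xi<m_3<-\xi,\qquad -\xi<Y<0,\qquad -\xi/4<Q<0. \tag{12}$$

The matrix $S$ is positive definite. By (7), $u\approx\eta^{3/2}/4$ and $v\approx3\eta/4$, so for large $t_0$ the inequalities (11) hold strictly. Since $|x_i(s)-m_i|\le\sqrt{S_{ii}}\lesssim\delta^{-1/2}$, the initial prices and sales are $1+o(1)$.

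Our open set is a neighbourhood of this history. We take it small enough that these properties and (12) persist, that $m_1$ and $m_2$ move by less than $\delta$, and that the entries of $S$ move by less than $1$. In particular $U,W>1/\delta$ at all dates.

**Lemma 2.** *In type I, firms 3 and 4 have slopes $1+O(\delta)$ at all dates, $y_4=0$, and $-2\xi<m_3<y_3<0$. Moreover $Z$ increases to infinity, $\sum_th/t\lesssim\xi$, and with $t_j=2^jt_0$,*

$$\sum_{j\ge0}\big(J(t_{j+1})/t_j\big)^{1/4}\lesssim\xi^{1/16}. \tag{13}$$

Let $T\le\infty$ be the first date at which one of the following inequalities fails:

$$U\le\delta t,\qquad W\le\delta t,\qquad \sum_{t_0\le s\le t}\frac{|u(s)|+|v(s)|}{s}\le\delta. \tag{14}$$

For large $t_0$ we have $T>t_0$. We shall eventually show that $T=\infty$.

**Lemma 3.** *The process is defined up to $T$. Up to that date $A,B>0$, each step changes $u$ and $v$ by $O(\delta)$, and*

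$$-O(\delta)\le u\le3a,\quad -O(\delta)\le v\le1,\quad \rho_1=a-u+O(\delta),\quad \rho_2=c+v+O(\delta), \tag{15}$$

$$G\approx A-\varepsilon_1U,\qquad M\approx B-\sigma\varepsilon_2W, \tag{16}$$

$$\frac{\Delta G}A\approx\frac{\Delta A}A\approx\Delta\log A\approx\frac{e_1}U,\qquad \frac{\Delta M}B\approx\frac{\Delta B}B\approx\Delta\log B\approx\frac{e_2}W, \tag{17}$$

$$W\lesssim U,\qquad (\rho_1-O(\delta))\,U\le\rho_2W. \tag{18}$$

*In type II, $\rho_1U=\rho_2W$.*

**Lemma 4.** *Let $i\in\{1,2\}$ and $s\le t\le T$. If $e_i$ has constant sign and $|g_i|\lesssim|e_i|$ on $[s,t)$, then $S_{ii}(t)\lesssim S_{ii}(s)$.*

## The two parts of a cycle

Let $s_0$ be a starting date, and put

$$U_0=U(s_0),\qquad \Lambda(t)=\frac{J(t)}{U_0}+\log\frac{t}{\varepsilon U_0},\qquad \Phi=Z-M-B+\frac a2G.$$

The function $\Lambda$ is increasing, and exceeds $1$ for $t\ge s_0$. The conditions $u>0$ and $\Phi\ge0$ will turn out to make a burst inevitable.

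The next two lemmas are stated for $T=\infty$. If $T$ is finite the cycle may be cut short, and their assertions hold for the part of it which precedes $T$.

**Lemma 5 (the wait).** *There is a date $s_1>s_0$ such that $U\lesssim U_0$ on $[s_0,s_1]$ and, at $s_1$,*
$$0<u=o(1),\qquad \Phi\ge0,\qquad \log(s_1/B)\lesssim\Lambda(s_1).$$
*In type I, $U_0\lesssim J(s_1)$. In type II, $s_1\ge s_0^2/U_0$.*

**Lemma 6 (the burst).** *There are dates $s_1<s_2<s_3<s_4$ such that $u(s_2)\ge a/10$, $v(s_3)\ge a^2/16$, and $s_4$ is a starting date. Moreover $U\lesssim U_0$ on $[s_1,s_2]$, and $U(t)\lesssim U_0\Lambda(t)$ on $[s_2,s_4]$.*

### Proof of Theorem 2

Since $t_0$ is a starting date, Lemmas 5 and 6 divide the dates before $T$ into cycles. Before the first date $s_2$ we have $U\lesssim1/\delta$. For any later $t<T$, take the last cycle with $s_2\le t$. Then $t$ lies either in that cycle or before the date $s_2$ of the next one. In both cases

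$$U(t)\lesssim U_0\Lambda(t)=J(t)+U_0\log\frac t{\varepsilon U_0}. \tag{19}$$

In type I we have $U_0\lesssim J(t)\le t$. As $\log z\le\sqrt z$, this gives $U(t)\lesssim(tJ(t)/\varepsilon)^{1/2}$. The bound makes no reference to earlier cycles, so the constants do not accumulate.

In type II, suppose that $U_0\le s_0^{1/2}$, as holds in the first cycle. Then $t\ge s_1\ge U_0^3$, and (19) gives

$$U(t)\lesssim t^{1/3}\log(t/\varepsilon). \tag{20}$$

For large $t_0$ this implies $U(t)\le t^{1/2}$, so the supposition passes to the next cycle.

One step adds $O(1)$ to $U$ and $W$. In both types, therefore,
$$U+W\lesssim t^{1/2}+(tJ(t)/\varepsilon)^{1/2}\qquad(t\le T).$$
Put $\omega_j=t_j^{-1/4}+(J(t_{j+1})/\varepsilon t_j)^{1/4}$, where $t_j=2^jt_0$. For $t\le T$ in $[t_j,t_{j+1}]$ we have $(U+W)/t\lesssim\omega_j^2$. Since $u^2+v^2\le2\Delta(U+W)$, the Cauchy–Schwarz inequality shows that the dates before $T$ in $[t_j,t_{j+1})$ contribute $O(\omega_j)$ to the sum in (14). (Wu and Zeevi (2026, Theorem 3) likewise control average prices by the growth of dispersion.) The date $T$, if finite, contributes $O(1/t_0)$. By (13),

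$$\sum_j\omega_j\lesssim t_0^{-1/4}+\varepsilon^{-1/4}\xi^{1/16}.$$

For $\xi$ small and $t_0$ large, all of (14) would then hold at a finite $T$. Hence $T=\infty$, and there are infinitely many cycles.

Part (i) follows from (7) and Lemmas 2 and 3.

By (14), Lemma 2 and $g_4=-Y/t$, the series $\sum_t|g(t)|/t$ converges. So $m$ converges and $\liminf|g|=0$. But in every cycle $u$ reaches $a/10$ and $v$ reaches $a^2/16$. This proves (ii), with $\kappa=a^2/(32K^4)$.

Finally $\sum_t|g|^2/t<\infty$, so $S/t\to0$ by Kronecker's lemma. Together with the convergence of the mean, this gives the mean square convergence in (iii), and hence convergence of prices along a set of dates of density one. The estimates converge with them, by (2) and (3). ∎

## An example

Take $K=1$, a small $\gamma$, and

$$d_1=2-p_1-\gamma(p_2-1),\qquad d_2=2-p_2+\gamma(p_1-1).$$

Here $\varepsilon=\gamma/2$ and $a=1/10$. From the histories above, the average price of firm 1 stays close to $1-\gamma/20$. Infinitely often its current price exceeds that average by at least $\gamma/200$. Each such period adds a fixed amount to $U$, so by (20) only $O(t^{1/3}\log(t/\varepsilon))$ of the first $t$ periods are of this kind.

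A wait which begins at $s_0$ lasts at least until $s_0^{3/2}$. The number of bursts up to date $t$ is thus $O(\log\log t)$, and a simulation would be very likely to suggest convergence.

## Conclusions

Unlimited memory does not force mis-specified least squares learning to converge, even with linear demand, no noise and goods which are substitutes. In the markets of Theorem 2 the failure has positive probability whenever a sufficiently long initial history is drawn from a density which is positive near the Nash prices. Average prices converge all the same, so their convergence is no evidence that prices do.

Adding isolated monopolists extends type I to any $n\ge4$. In the other direction, firm 4 serves only to disturb the sales of firm 3 during the initial periods. Three firms selling substitutes therefore suffice if finitely many demand shocks are allowed. Our argument does use the fact that firm 3 is unaffected by the bursts. It does not tell us whether they can persist when every firm's price raises the sales of every other.

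## Bibliography

Baek J., V.F. Farias and F. Wu (2026), "Misspecified estimate-then-optimize leads to supra-competitive prices", arXiv:2605.16064.

Brousseau V. and A. Kirman (1991), "The dynamics of learning in mis-specified models", EUI Working Paper ECO 91/40, Florence.

Cho I.-K., N. Williams and T.J. Sargent (2002), "Escaping Nash inflation", *Review of Economic Studies*, 69, pp. 1-40.

Cooper W.L., T. Homem-de-Mello and A.J. Kleywegt (2015), "Learning and pricing with models that do not explicitly incorporate competition", *Operations Research*, 63, pp. 86-103.

den Boer A.V. and B. Zwart (2014), "Simultaneously learning and optimizing using controlled variance pricing", *Management Science*, 60, pp. 770-83.

Fudenberg D., G. Romanyuk and P. Strack (2017), "Active learning with a misspecified prior", *Theoretical Economics*, 12, pp. 1155-89.

Janjgava B. and S. Slobodyan (2011), "Duopoly competition, escape dynamics and non-cooperative collusion", CERGE-EI Working Paper 445, Prague.

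Kirman A.P. (1975), "Learning by firms about demand conditions", in *Adaptive Economic Models*, R.H. Day and T. Groves (eds.), pp. 137-56, Academic Press.

Kirman A.P. (1983), "On mistaken beliefs and resultant equilibria", in *Individual Forecasting and Aggregate Outcomes*, R. Frydman and E. Phelps (eds.), pp. 147-66, Cambridge University Press.

Lai T.L. and H. Robbins (1982), "Iterated least squares in multiperiod control", *Advances in Applied Mathematics*, 3, pp. 50-73.

Nyarko Y. (1991), "Learning in mis-specified models and the possibility of cycles", *Journal of Economic Theory*, 55, pp. 416-27.

Wu Y. and A. Zeevi (2026), "Oblivious learning and collusive pricing", arXiv:2606.05363.

## Appendix

### Proof of Lemma 1

Drop the index $i$. A new observation lying on the fitted line would leave that line unchanged. By linearity, the change in the line is therefore the least squares fit to the responses $(0,\dots,0,e)$ at the prices $p(1),\dots,p(t),q$. Its value at $z$ is

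$$e\left[\frac1{t+1}+\frac{(z-\bar p')(q-\bar p')}{S'}\right]=\frac{e}{(t+1)S'}\sum_{s\le t}(z-p(s))(q-p(s)).$$

The coefficient of $z$ gives $\Delta\hat b$. At $z=2q$ the old line vanishes and the new one equals $2\hat b'(q'-q)$, which gives $\Delta q$. Finally, the functions
$$\sum_{s\le t+1}(z-p(s)),\qquad \sum_{s\le t+1}(2z-p(s))(z-p(s))$$
take the values $G,H$ at $z=q$ and $G',H'$ at $z=q'$. Subtracting gives the rest of (5). ∎

### Proof of Lemma 2

By (7), $y_4=0$. Hence $m_4=Y/t$, $g_4=|Y|/t$ and $S_{34}=Q-m_3Y$. While $-2\xi<m_3<0$ we have $-\xi/2<S_{34}<0$, and (7) gives

$$0<-y_3\le\frac{2\xi}{3S_{33}}+\frac{\delta\xi}t<\xi. \tag{A1}$$

So $m_3$ stays in $(-2\xi,0)$, and $h(t_0)>0$ by (12). If $h>0$, then $e_3=g_4-r_3h\ge|Y|/t$ and $H_3\ge\varepsilon_3S_{33}$. By (9), $\Delta Z\ge\varepsilon_3|Y|/4t$. Thus $h$ stays positive, $y_3$ increases, and $Z$ increases to infinity. Also $\sum h/(t+1)=\sum\Delta m_3\le2\xi$.

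Let $D_j=y_3(t_{j+1})-y_3(t_j)\le\xi$. By (9),

$$t_jD_j\le Z(t_{j+1})-Z(t_j)\le2t_jD_j. \tag{A2}$$

So $h\ge D_j/4$ on $[t_{j+1},t_{j+2})$, and $S_{33}(t_{j+2})\gtrsim2^jD_j^2$.

Call $j$ *large* if $D_j>\xi^{1/4}2^{-j/4}$. For such $j$, (A1) gives $D_l\le|y_3(t_{j+2})|\lesssim\xi^{1/2}2^{-j/2}$ for all $l\ge j+2$. If $j_1<j_2<\dots$ are the large indices, then $D_{j_{k+2}}\lesssim\xi^{1/2}2^{-j_k/2}$. Summing separately over the large indices and the others gives $\sum_jD_j^{1/4}\lesssim\xi^{1/16}$.

Finally $J(t_{j+1})\lesssim\sum_{l\le j}Z(t_{l+1})$, so (A2) gives
$$J(t_{j+1})/t_j\lesssim(j+1)2^{-j}\xi+\sum_{l\le j}(j-l+1)2^{l-j}D_l .$$
The fourth root is subadditive, and summing over $j$ gives (13). ∎

### Proof of Lemma 3

Up to $T$, the means $m_1$ and $m_2$ are within $2\delta$ of $-a$ and $\sigma c$, by (14). We show by induction that
$$A,B>0,\qquad -a\le\rho_1\le1,\qquad 0\le\rho_2\le1 .$$
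This holds at $t_0$. Suppose that it holds at $t<T$.

By (7), $y_i=r_i+O(\delta)$, so $g_i$ and $e_i$ are bounded. As $U,W>1/\delta$, (8) gives $\Delta r_i=O(\delta)$. Hence $\hat b_i'=1+O(\delta)$ and the next prices are defined. The two equalities in (15), and (16), hold at both $t$ and $t+1$. In particular $\Delta u$ and $\Delta v$ are $O(\delta)$. Equation (9) gives (17), and $A',B'>0$.

By (16), $u$ and $v$ are at least $-O(\delta)$ at both dates. So $\rho_1'\le a+O(\delta)$ and $\rho_2'\ge c-O(\delta)$.

By (8), $\Delta\rho_1$ has the sign of $-ue_1$, and $\Delta\rho_2$ has the sign of $ve_2$. If $\rho_1\le-a/2$, then $u\ge a$ and $e_1\le O(\delta)-a^2/2<0$, so $\rho_1$ rises. If $\rho_2\ge3/4$, then $v\ge0.7$ and $e_2\le3a-1/2<0$, so $\rho_2$ falls. Since the steps are $O(\delta)$, the induction is complete. The upper bounds on $u$ and $v$ follow.

By definition $\rho_2W=\sigma S_{12}$ and $\rho_1U=\rho_2W-S_{13}$, where $S_{13}=0$ in type II. From $S_{12}^2\le UW$ we get $\rho_2^2W\le U$, so $W\lesssim U$. In type I, (16) gives $\Delta S_{13}\ge-2\varepsilon_1Uh/t$. As $U$ is non-decreasing, Lemma 2 gives $S_{13}\ge-1-O(\delta)U\ge-O(\delta)U$. This proves (18). ∎

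### Proof of Lemma 4

By (16), $|g_i|\lesssim(|H_i|+S_{ii})/t$. So by (9),
$$\Delta\log S_{ii}\le\frac{g_i^2}{S_{ii}}\lesssim\frac{|e_iH_i|}{tS_{ii}}+\frac{|g_i|}t\lesssim|\Delta y_i|+\frac{|g_i|}t .$$
As $e_iH_i$ has constant sign, the bounded sequence $y_i$ is monotone on the interval. By this and (14), the right side has sum $O(1)$. ∎

### Proof of Lemma 5, type I

Here $M\approx B+\varepsilon_2W>0$. By (11), (14) and (16), at $s_0$ we have $G\le2\sqrt\eta\,M$, $A\le s_0$ and $B\ge U_0$. Let $s_1$ be the first later date with $u>cv/2$.

On $[s_0,s_1)$, (10) and (15) give $e_2\le-cv/3$. So $M$ and $B$ decrease, $v\le\eta$, and $Z/M$ increases. It follows that $\rho_1\approx a$, $\rho_2\approx c$ and $U/W\le(1+o(1))a/1000$. Lemma 4 gives $U\asymp W\asymp U_0$ up to $s_1$. Also
$$-u\le2\varepsilon_1U/t\le3R(U/W)v\le v/1000 .$$
Hence $e_1\le h-0.99v$ and $e_2\ge-v/100$. By (17),

$$\Delta\log A\le\frac{2h-0.9v}U,\qquad -\Delta\log B\asymp\frac vU,\qquad \Delta\log\frac AB\le\frac{2h-v/2}U. \tag{A3}$$

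*The wait ends.* Otherwise $U$, $M$ and $G$ would be bounded while $Z\to\infty$. Then eventually $e_1\ge1/t$, so $A\to\infty$ by (17). This contradicts (16).

*The bounds at $s_1$.* At $s_1$ we have $0<u=o(1)$, $A\ge\varepsilon U_0$ and $A/B\ge c/3$. Summing the last inequality of (A3) gives $1\le\log(c/3\sqrt\eta)\le2J(s_1)/U_0$. Summing the first two relations gives
$$\log\frac{B(s_0)}{B(s_1)}\lesssim\sum\frac vU\lesssim\frac{J(s_1)}{U_0}+\log\frac{s_0}{\varepsilon U_0}.$$
As $B(s_0)\ge U_0$, we get $\log(s_1/B(s_1))\lesssim\Lambda(s_1)$.

*The sign of $\Phi$.* If $Z\ge3M$ at $s_1$, then $\Phi\ge0$ because $B\le2M$. Suppose instead that $Z<3M$ at $s_1$, and hence throughout the wait.

We first show that $B=o(1)M$ at $s_1$. Let $s$ be the first date of the wait with $Z\ge M/4$. Before $s$ the ratio $A/B$ does not increase, by (A3). So $s$ exists, $s<s_1$, and $A/B\le\sqrt\eta$ at $s$. On $[s,s_1)$, (A3) gives $\Delta\log(A/B)\le6v/U\lesssim-\Delta\log B$. Since $A/B$ rises to $c/3$, we have $B(s_1)=o(1)B(s)$. The claim follows, because
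$$B(s)\le2M(s)\le8Z(s)\le24M(s_1).$$

We next show that $Z\ge(1-ac/8)M$ at $s_1$. If not, the reverse inequality holds throughout. Whenever $c/40\le G/M\le c/20$ we then have $e_1\le-acv/14$, and so
$$\frac{\Delta G}G\le-\frac{acv}{15U},\qquad \frac{\Delta M}M\ge-\frac{2cv}W\ge-\frac{acv}{400U}.$$
Thus $G/M$ falls whenever it lies in this band. It starts below the band, and its steps are $O(\delta)$ by (17), since $A,B\lesssim M$. So it never reaches $c/2$, a contradiction.

As $G>cM/2$ at $s_1$, these two facts give $\Phi\ge(-ac/8-o(1)+ac/4)M>0$. ∎

### Proof of Lemma 5, type II

Put $N=\varepsilon_1U$ and $P=\varepsilon_2W$. While $A/t$ and $B/t$ are $o(1)$, as they will be below, we have $\rho_1\approx a$, $\rho_2\approx c$ and $U/W\approx c/a$. Then

$$N\le P/5000,\qquad \rho_2P=\rho_1\varepsilon_2U\le N/9, \tag{A4}$$

$$te_1=\rho_1G-M,\qquad te_2=G-\rho_2M,\qquad G\approx A-N,\qquad M\approx B-P. \tag{A5}$$

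*Firm 2 subsides.* At $s_0$ we have $B\asymp\eta s_0$ and $P\le\delta^2s_0$. Let $s$ be the first later date with $B\le P/10$. We show inductively that $A\le cB/2$ and $B\le B(s_0)$ up to $s$.

At a date before $s$ where these hold, (A4) and (A5) give
$$-B/100\le te_2\le-cB/3,\qquad te_1\le1.1P-0.9B .$$
So $B$ decreases, and
$$\Delta\log\frac A{B^2}\le\frac{2P-B/2}{tU}.$$
The right side is non-positive while $B\ge4P$. Once $B<4P$ it is $O(-\Delta\log B)$, and $B$ can fall by at most a factor $41$ before $s$ is reached, since $P$ is non-decreasing. Therefore

$$A\lesssim\sqrt\eta\,B^2/B(s_0), \tag{A6}$$

which completes the induction.

The date $s$ is finite because $-\Delta\log B\gtrsim\varepsilon/t$. Since $|v|\lesssim B/t\lesssim|e_2|$, Lemma 4 gives $U\asymp W\asymp U_0$ up to $s$. At $s$ we have $B\asymp N\asymp\varepsilon U_0$. Then (A6) and $\varepsilon\le\eta^2$ give

$$A(s)/N(s)\le U_0/s_0<1. \tag{A7}$$

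*Firm 1 recovers.* Let $s_1$ be the first date after $s$ with $G>0$, that is, with $A>N$. We show inductively that $B\le P/4$ up to $s_1$.

At a date before $s_1$ where this holds, (A4) and (A5) give $P/2\le te_1\le2P$ and $|te_2|\le2N$. Moreover $e_2<0$ unless $A\ge N/2$. As $W\ge100U$, (17) gives $\Delta B\le\Delta A$ in either case. So at the next date $B\le B(s)+A\le P/10+2N<P/4$.

On $[s,s_1)$ we have $|u|\lesssim U/t$, so $\Delta\log U\lesssim|u|/t$ and $U\lesssim U_0$ by (14). Also
$$\Delta\log A\asymp\varepsilon/t,\qquad |\Delta\log B|\lesssim\varepsilon/t .$$
The first relation shows that $s_1$ is finite. With (A7) it gives $\log(s_0/U_0)\lesssim\varepsilon\log(s_1/s)$, and hence $s_1\ge s_0^2/U_0$. The second, with $B(s)\asymp\varepsilon U_0$ and $s\ge U_0$, gives $\log(s_1/B(s_1))\lesssim\Lambda(s_1)$.

Finally, at $s_1$ we have $0<u=o(1)$ and $\Phi\ge-M-B\ge(1/2-o(1))P>0$. ∎

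### Proof of Lemma 6

*The rise.* Let $s_2$ be the first date after $s_1$ with $u\ge a/10$. We show that $G>0$ and $\Phi\ge0$ up to $s_2$. At a date before $s_2$ where they hold, $v\le h+au/2\le a^2/19$. By (15) and (18),
$$\rho_1\ge0.89a,\qquad \rho_2\le a^2/18,\qquad U/W\le a/15 .$$
Furthermore

$$te_1=\Phi+B+(\rho_1-a/2)G\ge B+aG/3,\qquad te_2\le G+\varepsilon_1U\approx A. \tag{A8}$$

The second inequality holds in type I because $M>0$. It holds in type II because $-\rho_2M\le2\rho_2\varepsilon_2W=2\rho_1\varepsilon_2U\le\varepsilon_1U$. So $G$ increases, and since $\Delta Z\ge0$,
$$\Delta\Phi\ge\Big(\frac a2-\frac{2a}{15}-o(1)\Big)\frac{AB}{tU}>0 .$$
This completes the induction.

By (A8) and Lemma 4, $U\asymp W\asymp U_0$ up to $s_2$. Hence $\Delta\log G\gtrsim G/(tU_0)$. If $s_2$ were infinite, this would give first $G\to\infty$, and then $\Delta\log G\ge2/t$ for large $t$. That is impossible, as $G/t$ is bounded.

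During the rise $-e_2\le h+u$, so $-\Delta\log B\lesssim h/U_0+\Delta\log A$. Since $A(s_1)\ge\varepsilon U_0$ and $A(s_2)\le s_2$, Lemma 5 gives

$$\log(s_2/B(s_2))\lesssim\Lambda(s_2). \tag{A9}$$

*The peak.* Put $v_*=a^2/16$. At $s_2$ we have $v<v_*<u$. Let $s_3$ be the first later date with $v\ge u$. Before $s_3$ we have $\rho_2\le1/3$, so $e_2\ge u/2$ whenever $u>0$. Note that
$$(t+1)\Delta u=\Delta G-u,\qquad (t+1)\Delta v=\Delta M-v .$$

If $v\le v_*$ and $a/11\le u\le a/10$, then $e_1\ge0.89a^2/11-a^2/16>a^2/60$. In that case $\Delta G\gtrsim t/U\ge1/\delta$, and $u$ rises. So $u\ge a/11$ until $v$ reaches $v_*$. If $v_*\le v<u$, then $\Delta M\gtrsim t/W\ge1/\delta$, and $v$ rises. It follows that $u\ge v_*$ on $[s_2,s_3)$ and that $v(s_3)\ge v_*$.

Thus $e_2\gtrsim1$ on $[s_2,s_3)$. Lemma 4 gives $W\lesssim U_0$, and so $\Delta\log B\gtrsim1/U_0$. As $B(t)\le2t$, for $s_2\le t\le s_3$ we get
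$$t-s_2\lesssim U_0\log\frac{2t}{B(s_2)} .$$
This shows that $s_3$ is finite. Since $\Delta U\le1$, it also gives $U(t)\lesssim U_0\Lambda(t)$, by (A9).

*The fall.* Let $s_4$ be the first date after $s_3$ with $v\le\eta$. It is finite when $T=\infty$, by (14). On $[s_3,s_4)$ we have $v>\eta$, so any term which is $O(\delta)$ is $o(1)v$.

As long as $u\le2v$, (10) and (15) give $e_1\le-v/2$. If $v\le u\le2v$, then also $e_2>0$, and the ratio $u/v=G/M$ falls. This ratio starts at or below $1$ and has steps $o(1)$. So $|u|\le2v$ and $e_1\le-v/2$ throughout. By Lemma 4, $U\lesssim U(s_3)$ up to $s_4$, which gives the stated bound on $U$.

It remains to verify (11) at $s_4$. Let $s$ be the last date in $[s_3,s_4)$ with $v\ge v_*$. On $(s,s_4)$ we have $u\le2v_*$, so $\rho_1\ge0.98a$, $\rho_2\le a^2/15$ and $U/W\le1/100$. Also $e_2\ge-v$ and $1/t\le\delta/U\le\eta v/U$. Therefore
$$\Delta\log\frac{tA}{B^2}\le\frac1t-\frac v{3U}+\frac{3v}W<0 .$$
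At date $s+1$ we have $A\lesssim t\lesssim B$, so $tA/B^2\lesssim1$. At $s_4$ it follows that $A\lesssim B^2/t\lesssim\eta B$, and hence $A\le\sqrt\eta\,B$. Finally $v(s_4)\ge\eta-O(\delta)\ge\eta/2$. So $s_4$ is a starting date. ∎
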